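# Exact Convergence Region and Sharp Rate of Double Inertial Relaxed Iterations with Constant Parameters for Nonexpansive Mappings in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Double inertia and relaxation are added to projection methods to make them faster, and their analysis usually depends on an inner product. This study determines when the mechanism works for every nonexpansive mapping with a fixed point on every normed space, and how fast it is then. We treat all stationary methods whose next query is an affine combination of past values of the mapping, with exponentially decaying weights and a nonzero first weight. The worst-case residual tends to zero if and only if the weights are nonnegative and satisfy an aperiodicity condition. One negative weight, however small, produces an unbounded run in $\ell_\infty$ whose residual stays away from zero. In the convergent case the worst-case residual has exact order $k^{-1/2}$, and we find its asymptotic constant when two consecutive weights are positive. For the double inertial relaxed iteration, this gives a necessary and sufficient condition on the three parameters. The constant has a positive lower bound for methods with one inertial parameter, but can be made arbitrarily small with two.

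**Keywords:** double inertial method; nonexpansive mapping; normed space; rate of asymptotic regularity; variational inequality problem

## 0 Introduction

This work concerns inertial methods for finding a fixed point of a nonexpansive mapping $T$ on a real normed space $X$. Variational inequalities are a main source of such problems. For a closed convex subset $C$ of a Hilbert space and $\lambda>0$, the solution set

$$S=\{p\in C:\langle Ap,x-p\rangle\ge 0,\ \forall x\in C\}$$

is the fixed point set of $T=P_C(I-\lambda A)$. Even in $\mathbb R^n$, the norm in which this mapping is nonexpansive need not be Euclidean (Example 3).

The classical method is that of Krasnoselskii and Mann:

$$v_{k+1}=(1-\xi)v_k+\xi Tv_k,\qquad 0<\xi<1 .$$

Baillon and Bruck [2] proved that its residual is $O(k^{-1/2})$ in every normed space. Cominetti, Soto and Vaisman [3] obtained

$$\|v_k-Tv_k\|\le \frac{2\|v_0-p\|}{\sqrt{\pi k\,\xi(1-\xi)}},\qquad Tp=p. \tag{1}$$

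Bravo and Cominetti [4] described the worst case by a recursion of optimal transport problems and showed that the factor $1/\sqrt\pi$ cannot be improved uniformly in the parameters. This description extends to Mann iterations with general nonnegative weights [5].

Alvarez and Attouch [6] added an inertial step to the proximal point method. Later work [7–9] uses two inertial parameters:

$$\begin{cases}w_k=v_k+\theta(v_k-v_{k-1}),\\ v_{k+1}=(1-\xi)\big(v_k+\sigma(v_k-v_{k-1})\big)+\xi Tw_k.\end{cases} \tag{2}$$

Schemes with longer memory appear in Refs. [10, 11]. Wei, Liu and Wang [1] combined (2) with Tseng's step for quasimonotone, uniformly continuous variational inequalities. They require $\sigma<\theta\le1$ and a bound on $\xi$, prove weak convergence under further assumptions, and support the acceleration by experiments.

These inertial analyses take place in Hilbert spaces. Results in Banach spaces, such as Ref. [12], typically force the inertial terms to be summable or otherwise negligible, and then treat them as errors.

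Ref. [1] thus raises two questions about the mechanism (2). Which constant parameters are valid without an inner product? Does the second inertial parameter give a provable acceleration? We answer both by writing the method as $w_k=\sum_{l\ge1}c_l\,Tw_{k-l}$, apart from initial terms. Assume that the weights sum to one and decay exponentially, and that $c_1\ne0$.

1. The worst-case residual over all normed spaces tends to zero exactly when all $c_l\ge0$ and $\gcd\{l-1:c_l>0\}=1$ (Theorem 1).
2. If, in addition, two consecutive weights are positive, the worst-case residual from rest, at distance at most one from a fixed point, is asymptotic to $\sqrt{8m^3/(\pi Vk)}$. The numbers $m$ and $V$ are explicit in the weights. To our knowledge this limit is new even for the Krasnoselskii–Mann method.
3. For (2), the criterion is a condition on the roots of a quadratic (Theorem 2). The asymptotic constant exceeds $1.81$ whenever $\sigma\ge\theta$, and tends to zero along a family with $\sigma<\theta$ (Theorem 3).

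Tseng's mapping need not be nonexpansive, so these results neither contain nor contradict the theorem of Ref. [1]. They also do not concern varying parameters, with which Halpern's iteration attains the order $1/k$ [13].

Several ideas are borrowed. Random walks, optimal transport and extremal examples in $\ell_\infty$ come from Refs. [3–5]. Two of our couplings are those of Ornstein and Mineka [14]. Signs of generating coefficients are known to govern boundedness of multistep methods for differential equations [15], and regular polygons were used as heavy-ball cycles in Ref. [16]. The main new steps are Lemmas 7 and 8, which turn any negative weight into the failure of a single nonexpansive mapping, and the matching estimates in Lemmas 9 and 10.

## 1 Preliminaries

A mapping $T:X\to X$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. We write $\ell_p^n$ for $\mathbb R^n$ with the $p$-norm. For weights $c=(c_l)_{l\ge1}$ and a sequence $(f_k)_{k\in\mathbb Z}$, put

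$$\bar f_k=\sum_{l\ge1}c_lf_{k-l},\qquad t_k=\sum_{l>k}c_l\quad(k\ge0).$$

**Definition 1** Let $c$ be a probability distribution with finite variance and $c_1<1$, not concentrated at one point. A *coupling* is a pair $(J,J')$ of random variables, each with law $c$. Set

$$m=\sum_l l c_l,\qquad V=\max_{(J,J')}\mathbb E(J-J')^2,\qquad \kappa=\sqrt{\frac{8m^3}{\pi V}} .$$

By the rearrangement inequality, the maximum is attained by the exchangeable pair $(Q(U),Q(1-U))$, where $Q$ is the quantile function of $c$ and $U$ is uniform on $(0,1)$. Since $J,J'\ge1$,

$$V\le 2\,\mathbb E(J-1)^2,\quad\text{with equality if } c_1\ge\tfrac12 . \tag{3}$$

Indeed, when $c_1\ge\frac12$ one can arrange $(J-1)(J'-1)=0$.

**Lemma 1** [17] A real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same Lipschitz constant and the same bound on its absolute value. Hence Lipschitz mappings into $\ell_\infty$ or $\ell_\infty^n$ extend with the same constant.

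**Lemma 2** [18] For two probability measures on a finite pseudometric space, the least expected distance over all couplings equals the largest difference of their integrals over all 1-Lipschitz functions.

**Lemma 3** [19, 20] Consider a symmetric random walk on $\mathbb Z$ with bounded steps of variance $v>0$.

(a) If it is irreducible and starts at $1$, it avoids $0$ for $n$ steps with probability $O(n^{-1/2})$.

(b) If it starts at $0$ and $\eta>0$, the probability that it stays above $-\eta\sqrt n$ for $n$ steps tends to $\operatorname{erf}(\eta/\sqrt{2v})\le\eta\sqrt{2/(\pi v)}$.

**Lemma 4** [21] Let $X$ be reflexive with Opial's property, for example a Hilbert space, a finite-dimensional space, or $\ell_p$ with $1<p<\infty$. Let $T$ be nonexpansive with a fixed point. If $\|w_k-Tw_k\|\to0$ and $\lim\|w_k-p\|$ exists for every fixed point $p$, then $\{w_k\}$ converges weakly to a fixed point.

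## 2 Algorithm and Convergence Analysis

Throughout, $T:X\to X$ is nonexpansive and has a fixed point $p$.

**Assumptions:**

(H1) $\sum_l c_l=1$, $c_1\ne0$, and $\sum_l|c_l|e^{bl}<\infty$ for some $b>0$.

(H2) $c_l\ge0$ for all $l$, and $\gcd\{l-1:c_l>0\}=1$.

(H3) $0\le\sigma<1$, $\theta\ge0$ and $0<\xi\le1$.

(H4) $\xi(1+\theta)<1$, and the polynomial

$$\chi(\rho)=\rho^2-(1-\xi)(1+\sigma)\rho+(1-\xi)\sigma$$

has a real root $\rho\ge\theta/(1+\theta)$.

Conditions (H1) and (H3) are standing assumptions. Conditions (H2) and (H4) will be the convergence criteria.

**Algorithm 1: Double inertial relaxed iteration**

*Initialization:* Choose $v_{-1},v_0\in X$.

*Step 1:* For $k\ge0$, compute $w_k=v_k+\theta(v_k-v_{k-1})$ and $y_k=Tw_k$.

*Step 2:* Compute $v_{k+1}=(1-\xi)\big(v_k+\sigma(v_k-v_{k-1})\big)+\xi y_k$.

**Algorithm 2: General stationary iteration**

*Initialization:* Choose a bounded sequence $(y_k)_{k<0}$ in $X$.

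*Step 1:* For $k\ge0$, compute $w_k=\bar y_k$ and $y_k=Tw_k$.

A run starts *from rest* at $x$ if $v_{-1}=v_0=x$, or respectively if $y_k=x$ for all $k<0$. The worst-case residual is

$$R_k=\sup\|w_k-Tw_k\|,$$

taken over all $X$, $T$, $p$ and all runs from rest with $\|x-p\|\le1$.

**Lemma 5** Algorithm 1 is a case of Algorithm 2, with weights that satisfy (H1) and are given by

$$\sum_{l\ge1}c_lz^l=\frac{\xi z(1+\theta-\theta z)}{1-(1-\xi)(1+\sigma)z+(1-\xi)\sigma z^2}. \tag{4}$$

If (H4) holds, all weights are nonnegative and $c_1,c_2>0$. Otherwise, either $c=(1,0,0,\dots)$ or $t_k<0$ for some $k$.

**Proof** We have $\chi(1)=\xi>0$, $\chi(-1)>0$ and $0\le\chi(0)<1$, so both roots of $\chi$ lie in the open unit disc. Put $v_k=v_{-1}$ for $k<-1$, and define $y_k$ for $k<0$ so that Step 2 holds for every integer $k$. This initial sequence is bounded, and it equals $x$ for a run from rest at $x$. Solving the stable linear recursion gives (4) and (H1).

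Let $\rho_0=\theta/(1+\theta)$. Suppose that $\chi$ has a real root $\rho\ge\rho_0$. The other root $\rho'$ is nonnegative, and (4) equals

$$\frac{\xi(1+\theta) z}{1-\rho'z}\left(1+\frac{(\rho-\rho_0)z}{1-\rho z}\right).$$

Thus all $c_l\ge0$ and $c_1=\xi(1+\theta)\le1$. If $c_2=0$, then $\rho'=0$ and $\rho=\rho_0$, which forces $c_1=1$.

Suppose instead that there is no such root, so $\mu=\min_{[\rho_0,1]}\chi>0$. The run from rest at $1$ with $X=\mathbb R$ and $T=0$ has $w_k=t_k$. If all $t_k\ge0$, then $v_k\ge\rho_0v_{k-1}\ge0$ for all $k\ge0$. A first zero $v_k=0$ would give $\rho_0=0$ and $v_{k+1}=-\chi(0)v_{k-1}<0$. Hence the ratios $q_k=v_k/v_{k-1}$ are positive and at least $\rho_0$. But $q_0=1$, and inductively

$$q_{k+1}=q_k-\chi(q_k)/q_k\le q_k-\mu ,$$

which is impossible. ∎

The same elimination applies to the multistep scheme $v_{k+1}=\sum_j a_jv_{k-j}+\xi T(\sum_j b_jv_{k-j})$, with finite sums over $j\ge0$. It gives (H1) whenever $\sum a_j=1-\xi$, $\sum b_j=1$, $\xi b_0\neq0$, and the linear recursion obtained for $T=0$ is asymptotically stable.

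**Lemma 6** There are a nonexpansive mapping $T$ on $\ell_\infty$ with $T0=0$ and a run of Algorithm 2 from rest, with $\|x\|\le1$, that have the following properties. Write $a_i=\|w_i\|$ and $d(i,j)=\|w_i-w_j\|$ for $i,j\ge0$. Call a real sequence $f$ *admissible* if it equals a constant in $[-1,1]$ on the negative integers and

$$|f_i|\le a_i,\qquad |f_i-f_j|\le d(i,j)\qquad(i,j\ge0). \tag{5}$$

(a) Every admissible $f$ satisfies

$$a_i\ge|\bar f_i|,\qquad d(i,j)\ge|\bar f_i-\bar f_j|,\qquad \|w_i-y_i\|\ge|\bar f_i-f_i| .$$

(b) A function satisfying (5) on a finite set of nonnegative integers extends to an admissible sequence with the same bound on its absolute value.

(c) For every $i\ge0$, we have $a_i\ge1$ and $\inf_{j\ne i}d(i,j)>0$.

**Proof** Let $E$ be the vector space with basis $e_{-1},e_0,e_1,\dots$. Put $y_k=e_{\max(k,-1)}$ and $w_k=\bar y_k\in E$. Call a seminorm $N$ *good* if

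$$N(e_{-1})\le1,\qquad N(y_i)\le N(w_i),\qquad N(y_i-y_j)\le N(w_i-w_j)\qquad(i,j\ge0).$$

Since $w_i$ involves only $e_{-1},\dots,e_{i-1}$, induction shows that good seminorms are uniformly bounded at each vector. Their supremum $\|\cdot\|$ is therefore a good seminorm.

Factor out its null space and embed the resulting separable normed space linearly and isometrically in $\ell_\infty$. The assignment $0\mapsto0$, $w_k\mapsto y_k$ for $k\ge0$ is well defined and nonexpansive. Lemma 1 extends it to $T$.

(a) An admissible $f$ defines a linear functional $F$ on $E$ with $F(y_k)=f_k$ and $F(w_k)=\bar f_k$. By (5), the seminorm $\max(\|\cdot\|,|F|)$ is good. Hence $|F|\le\|\cdot\|$.

(b) Apply Lemma 1 to $0\mapsto0$, $w_i\mapsto f_i$, and put $f=0$ on the negative integers.

(c) Every run from rest with fixed point $0$ and $\|x\|\le1$ induces a good seminorm on $E$. Its norms and distances are therefore lower bounds for $a_i$ and $d(i,j)$. Use multiplication by $\lambda\in[-1,1]$ on $\mathbb R$, starting at $1$. The $k$-th query is a polynomial $W_k(\lambda)$ of degree $k$, with leading coefficient $c_1^k$ and $W_k(1)=1$. This gives $a_i\ge1$, and $d(i,j)>0$ for $j\ne i$.

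Now choose $\lambda$ with $|\lambda|\sum|c_l|<1$ and $W_i(\lambda)\ne0$. The sequence $W_j(\lambda)$ is bounded, and $\limsup|W_j|\le|\lambda|\sum|c_l|\limsup|W_j|$. So it tends to zero, and $\liminf_j d(i,j)>0$. ∎

We call this run the *extremal run*. The next lemma shows that a negative weight enlarges a suitable modulus of continuity, up to an exponentially small loss. For $\beta>0$ and $M,s\ge0$, put

$$\psi_M(s)=\min\{1,e^{\beta(s-M)}\},\qquad g_M(s)=\int_0^s(1-\psi_M(u))\,du .$$

The function $g_M$ is concave, nondecreasing and bounded by $M$. Since $\partial_Mg_M(s)=\psi_M(s)-\psi_M(0)$,

$$0\le g_{M'}(s)-g_M(s)\le(M'-M)\psi_M(s)\qquad(M'\ge M). \tag{6}$$

**Lemma 7** Suppose that $c_r<0$. There are $\beta>0$ and $\gamma\in(0,|c_r|]$ with the following property. For all $M\ge2$ and all integers $i<j$, some real sequence $f$ satisfies $|f|\le M$, $|f_x-f_y|\le g_M(|x-y|)$ for all $x,y\in\mathbb Z$, and

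$$\bar f_j-\bar f_i\ge g_M(j-i)+\gamma\psi_M(j-i)-|c_r|e^{\beta(1-M)} . \tag{7}$$

**Proof** Let $B=\sum|c_l|l^2e^{bl/2}$. Choose $\beta\le b/4$ so small that

$$\gamma=|c_r|e^{-2\beta r}-2\beta B>0 .$$

Drop the subscript $M$, write $s=j-i$, extend $g$ as an odd function, and set

$$\phi(x)=\tfrac12g(2x-i-j).$$

The derivative $g'$ is nonnegative, even and nonincreasing on $[0,\infty)$. Its integral over an interval of given length is thus largest when the interval is centered at $0$. Hence $0\le\phi(y)-\phi(x)\le g(y-x)$ for $x<y$. Also $\phi(j)-\phi(i)=g(s)$ and $\phi'(i)=\phi'(j)$.

We have $|\phi''(x)|\le2\beta\psi(|2x-i-j|)$ almost everywhere. For $k\in\{i,j\}$, Taylor's formula therefore gives

$$|\phi(k-l)-\phi(k)+l\phi'(k)|\le\beta l^2e^{2\beta l}\psi(s).$$

The first-order terms cancel in the difference, so

$$\bar\phi_j-\bar\phi_i\ge g(s)-2\beta B\psi(s). \tag{8}$$

We now lower $\phi$ by an amount $\eta$ at the single point $x_0=j-r$, and call the result $f$. If $s<2r$, take $\eta=0$. If $s'=s-2r\ge0$, take

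$$\eta=g(1)+g(s')-g(s'+1)=\int_0^1\big(\psi(s'+u)-\psi(u)\big)\,du\in[0,g(1)].$$

In both cases $\eta\ge e^{-2\beta r}\psi(s)-\psi(1)$, and $|f|\le M/2+1\le M$.

We check the modulus when $s'\ge0$. For an integer $u\ge1$, concavity gives

$$0\le f_{x_0+u}-f_{x_0}=\tfrac12\big(g(s'+2u)-g(s')\big)+\eta\le g(s'+u)-g(s')+\eta\le g(u).$$

The last step holds because $g(u)+g(s')-g(s'+u)$ is nondecreasing in $u$. On the other side, $-g(u)\le-\eta\le f_{x_0}-f_{x_0-u}\le g(u)$.

The change raises $\bar f_j$ by $|c_r|\eta$. It does not affect $\bar f_i$, since $x_0>i$ whenever $\eta>0$. Together with (8), this proves (7). ∎

**Lemma 8** If some weight is negative, the extremal run satisfies

$$\|w_k\|\to\infty,\qquad \inf_k\|w_k-Tw_k\|>0 .$$

**Proof** We let $M$ grow slowly with time, which makes the losses in (7) summable. Take $r,\beta,\gamma$ from Lemma 7, and put

$$M_k=k^{1/3},\qquad L_k=\lfloor k^{1/3}\rfloor,\qquad M_k^-=M_{k-L_k},\qquad A_k=1+\frac1{k+1},$$

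$$\delta_k=|c_r|e^{\beta(1-M_k^-)}+4M_k\sum_{l>L_k}|c_l| .$$

Then $M_k-M_k^-\to0$ and $k^2\delta_k\to0$. Choose $N$ such that, for all $k\ge N$,

$$L_k\ge r,\quad M_k^-\ge2,\quad g_{M_k^-}(1)\ge\tfrac12,\quad 2(M_k-M_k^-)+\delta_k\le\tfrac\gamma2,\quad 24k^2\delta_k\le1. \tag{9}$$

By Lemma 6(c), there is $\varepsilon>0$ such that $2\varepsilon M_N\le1$ and $2\varepsilon M_N\le d(i,j)$ whenever $i\le N$ and $j\ne i$. We claim that, for all $j\ge0$,

$$a_j\ge2\varepsilon M_j,\qquad d(i,j)\ge\varepsilon A_j\,g_{M_i}(j-i)\quad(0\le i<j). \tag{10}$$

The first inequality holds for $j\le N$. The second holds for $i\le N$ and every $j$. Let $j>N$, and assume (10) for all smaller values of $j$.

*The bound on $a_j$.* On $[j-L_j,j-1]$, take the constant $2\varepsilon M_j^-$ and lower it by $\varepsilon/2$ at $j-r$. By (9) and the induction hypothesis, this function satisfies (5). Extend it by Lemma 6(b). Then Lemma 6(a) gives

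$$a_j\ge\varepsilon\big(2M_j^-+\tfrac12|c_r|-\delta_j\big)\ge2\varepsilon M_j .$$

*The bound on $d(i,j)$ for $N<i<j$.* Put $s=j-i$ and $M=M_i^-$, and take $f$ from Lemma 7. The sequence $A_k$ decreases and $g_M$ increases with $M$. By the induction hypothesis, $\varepsilon A_{j-1}f$ therefore satisfies (5) on $[i-L_i,j-1]$.

Its admissible extension differs from $\varepsilon A_{j-1}f$ by at most $2\varepsilon A_{j-1}M$ at earlier indices. From Lemma 6(a), (7), (6) and (9),

$$\begin{aligned}d(i,j)&\ge\varepsilon A_{j-1}\big(g_M(s)+\gamma\psi_M(s)-\delta_i\big)\\&\ge\varepsilon A_{j-1}\big(g_{M_i}(s)+\tfrac\gamma2\psi_M(s)-\delta_i\big).\end{aligned}$$

If $s\ge M$, then $\psi_M(s)=1$ and $\delta_i\le\gamma/2$, so (10) follows. If $s<M$, then $j\le2i$, and

$$A_{j-1}-A_j=\frac1{j(j+1)}\ge\frac1{6i^2}\ge4\delta_i .$$

Since $g_{M_i}(s)\ge\frac12$ and $A_{j-1}\le2$, we get $A_{j-1}(g_{M_i}(s)-\delta_i)\ge A_jg_{M_i}(s)$. This completes the induction.

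Thus $a_k\to\infty$, and $d(i,j)\ge\varepsilon/2$ for all $i\ne j$. The sequence equal to $\varepsilon/2$ at $k$ and to $0$ elsewhere is then admissible. Lemma 6(a) gives $\|w_k-y_k\|\ge\varepsilon/2$. ∎

**Lemma 9** Assume (H2). Uniformly over all runs with $\sup_{k<0}\|y_k-p\|\le1$, both $\|y_k-y_{k-1}\|$ and $\|w_k-y_k\|$ are $O(k^{-1/2})$. If two consecutive weights are positive, then $\limsup\sqrt k\,R_k\le\kappa$.

**Proof** By induction, all $w_k$ and $y_k$ lie in the unit ball about $p$. Let $\Delta_k\le2$ be the supremum of $\|y_k-y_{k-1}\|$ over these runs. We have

$$y_k-w_k=\sum_{h\ge0}t_h(y_{k-h}-y_{k-h-1}),\qquad\sum_{h\ge0}t_h=m .$$

Since $t_h$ decays exponentially, it suffices to bound $\Delta_k$, and

$$\limsup\sqrt k\,R_k\le m\limsup\sqrt k\,\Delta_k . \tag{11}$$

For $i,j\ge0$ and any coupling,

$$\|y_i-y_j\|\le\|w_i-w_j\|\le\mathbb E\|y_{i-J}-y_{j-J'}\| . \tag{12}$$

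Start two walkers at $k-1$ and $k$. Move them backwards by $J$ and $J'$, choosing the coupling at each step according to their signed gap $S_n$, where $S_0=1$. Take $J=J'$ once the gap is zero. Each walker, considered alone, has independent steps with law $c$.

Fix $\varepsilon\in(0,\frac12)$. Integer parts are omitted below. By Chebyshev's inequality, the probability that either walker is negative after $n=(1-\varepsilon)k/m$ steps is $O(1/k)$. Iterating (12) until a walker becomes negative gives

$$\Delta_k\le2\,\mathbb P(S_n\ne0)+O(1/k). \tag{13}$$

An exchangeable coupling can be *truncated at $L$* by replacing $J'$ with $J$ whenever $\max(J,J')>L$. This preserves both marginals and makes $J-J'$ symmetric and bounded by $L$. Truncate the independent coupling. By (H2), its difference generates an irreducible walk when $L$ is large. Lemma 3(a) and (13) give $\Delta_k=O(k^{-1/2})$.

Now suppose that $c_h,c_{h+1}>0$. We use two couplings.

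- When $S_n>L$, use the maximizing coupling of Definition 1, truncated at $L$. Its difference has variance $V_L$, and $V_L\to V$ as $L\to\infty$.
- When $1\le S_n\le L$, give each of the pairs $(h,h+1)$ and $(h+1,h)$ probability $\min(c_h,c_{h+1})$, and otherwise take $J=J'$.

For large $L$, the gap is a nonnegative martingale absorbed at $0$. Its steps are bounded by $L$, and before absorption their conditional variance is at least some $v>0$. If it starts at $s<H$ and leaves $(0,H)$ at time $\tau$, optional stopping gives

$$\mathbb P(S_\tau\ge H)\le s/H,\qquad v\,\mathbb E\tau\le\mathbb ES_\tau^2\le s(H+L). \tag{14}$$

In particular, absorption is certain from every starting point.

Take $s=1$ and $H=\eta\sqrt n$. Survival until time $n$ requires either $\tau>\varepsilon n$, or an exit into $[H,H+L]$ followed by survival for $(1-\varepsilon)n$ steps. After such an exit, one of two things must happen: the gap stays above $L$ for $(1-2\varepsilon)n$ steps, or it survives $\varepsilon n$ steps from a point of $[1,L]$. The latter probability tends to zero, and the former is controlled by Lemma 3(b). Hence (14) gives

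$$\limsup_n\sqrt n\,\mathbb P(S_n>0)\le\frac{\eta}{v\varepsilon}+\sqrt{\frac{2}{\pi V_L(1-2\varepsilon)}} .$$

Insert this in (13), and let $\eta\to0$, then $\varepsilon\to0$, then $L\to\infty$. We obtain $\limsup\sqrt k\,\Delta_k\le2\sqrt{2m/(\pi V)}$, and (11) finishes the proof. ∎

**Lemma 10** Assume (H2). Then $\liminf\sqrt k\,R_k\ge\kappa$.

**Proof** In the extremal run, $a_i=1$ and $d\le2$. Extend $d$ to a pseudometric on $\mathbb Z$ by setting $d(i,j)=0$ if both indices are negative, and $d(i,j)=2$ if exactly one is. Every 1-Lipschitz function becomes admissible after adding a constant. Lemma 6(a), applied to $d(\cdot,k)-1$, gives

$$R_k\ge\sum_{s\ge1}c_s\,d(k-s,k). \tag{15}$$

Apply Lemma 2 with the negative integers identified to one point. Together with Lemma 6(a), it gives for every $i,j\ge0$ a coupling such that

$$d(i,j)\ge\mathbb E\,d(i-J,j-J').$$

Move two walkers $I_t,I_t'$ backwards with these couplings until one is negative, and independently afterwards. Up to that time, $d(I_t,I'_t)$ is a supermartingale.

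*Step 1: estimates near the origin.* Start at $0\le i<j$, and let $\nu,\nu'$ be the times at which the walkers become negative. Then $d(i,j)\ge2\,\mathbb P(\nu\ne\nu')$.

Let $U_l$ be the probability that the partial sums of independent variables with law $c$ visit $l$. We have $U_l\ge c_1^l>0$, and $U_l\to1/m$ by the renewal theorem [19]. Hence $u_0=\inf_l U_l>0$, and

$$u_0(j-i)\le\sum_{i<l\le j}U_l=\mathbb E(\nu'-\nu)\le(j+1)\,\mathbb P(\nu\ne\nu').$$

Also $\nu\le i+1$, while $\mathbb P(\nu'\le i+1)\le m(i+1)/j$ by Markov's inequality. Therefore

$$d(i,j)\ge2\max\left\{\frac{u_0(j-i)}{j+1},\ 1-\frac{m(i+1)}j\right\}.$$

Use the first term when $j\le k^{1/3}$ and the second otherwise. For fixed $K>0$ and $\varepsilon\in(0,1)$, and all large $k$, this gives

$$d(i,j)\ge(2-\varepsilon)\min\left\{1,\frac{K(j-i)}{\sqrt k}\right\}\qquad(0\le i\le k^{1/4},\ j>i). \tag{16}$$

*Step 2: comparison with the heat equation.* Fix $s\ge1$ and start at $(k-s,k)$. The gap $S_t=I_t'-I_t$ is a martingale. Its increments $Z_t$ have conditional variance at most $V$ and uniformly bounded conditional fourth moments.

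Put $n=\lceil(1+\varepsilon)k/m\rceil$ and $N=(1+\varepsilon)n$. Let $\tau$ be the first time at which $S_t\le0$, or $I_t\le k^{1/4}$, or $t=n$. Define

$$u(x,t)=\operatorname{erf}\big(x/\sqrt{2Vt}\big).$$

This function satisfies $u_t=\frac V2u_{xx}$, and $u_{xx}\le0$ for $x>0$. For $t\ge\varepsilon n$ we have $u_{xxx}=O(n^{-3/2})$ and $u_{tt}=O(n^{-2})$, uniformly in $x$. Suppose that $x>0$, $t-1\ge\varepsilon n$, $\mathbb EZ=0$ and $\mathbb EZ^2\le V$. Taylor's formula gives

$$\mathbb E\,u(x+Z,t-1)\ge u(x,t)-O(n^{-2})-O(n^{-3/2})\,\mathbb E|Z|^3 .$$

Summing up to time $\tau$, we obtain

$$\mathbb E\,u(S_\tau,N-\tau)\ge u(s,N)-O(n^{-1})-O(n^{-3/2})\,\mathbb E\sum_{t\le\tau}|Z_t|^3 . \tag{17}$$

We show that the last expectation is $o(n)$. The negative part $S_\tau^-$ is at most $\max_{t\le n}|Z_t|$, so

$$\mathbb E|S_\tau|=s+2\,\mathbb ES_\tau^-=O(n^{1/4}).$$

Burkholder's inequality gives $\mathbb ES_\tau^4=O(n^2)$. By Hölder's inequality,

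$$\mathbb E\sum_{t\le\tau}Z_t^2\le\mathbb ES_\tau^2\le(\mathbb E|S_\tau|)^{2/3}(\mathbb ES_\tau^4)^{1/3}=O(n^{5/6}).$$

Since $\mathbb E\sum_{t\le\tau}Z_t^4=O(n)$, the Cauchy–Schwarz inequality yields $\mathbb E\sum_{t\le\tau}|Z_t|^3=O(n^{11/12})$.

*Step 3: conclusion.* Outside an event of probability $O(1/k)$, we have $I_n\le k^{1/4}$, and none of the first $n$ steps of $I$ exceeds $k^{1/4}$. There are then two possibilities.

- If $S_\tau\le0$, then $u(S_\tau,N-\tau)\le0$.
- If $S_\tau>0$, then $0\le I_\tau\le k^{1/4}$. Moreover $u(S_\tau,N-\tau)\le\min\{1,KS_\tau/\sqrt k\}$ with $K$ independent of $k$, so (16) applies.

In both cases $d(I_\tau,I_\tau')\ge(2-\varepsilon)u(S_\tau,N-\tau)$. The supermartingale property and (17) now give

$$d(k-s,k)\ge(2-\varepsilon)\,s\sqrt{\frac{2}{\pi VN}}-o(k^{-1/2}).$$

Letting $\varepsilon\to0$, we get $\liminf\sqrt k\,d(k-s,k)\ge2s\sqrt{2m/(\pi V)}$. Fatou's lemma in (15) proves the assertion. ∎

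**Lemma 11** Suppose that $t_k<0$ for some $k$. Then there are $n\ge1$ and a mapping $T$ on $\mathbb R^n$ for which Algorithm 2 has a nonconstant periodic run. This mapping is a strict contraction on $\ell_\infty^n$, and on $\ell_p^n$ for all sufficiently large $p$.

**Proof** Let $h$ be the last index at which $t_k$ attains its minimum. Since $t_k\to0$, we have $\gamma=\inf_{s\ge1}(t_{h+s}-t_h)>0$. Choose $L>h$ with $4\sum_{l>L}l|c_l|\le\gamma/8$. For a large integer $N$, equip $\mathbb Z/N\mathbb Z$ with the chordal metric $g(x-y)$, where

$$g(s)=\frac N\pi\Big|\sin\frac{\pi s}N\Big| .$$

Fix $i<j$ with $s=j-i\le N/2$, and put

$$\phi(x)=\frac N{2\pi}\sin\frac{\pi(2x-i-j)}N .$$

This function is 1-Lipschitz for $g$, and, uniformly in $s$,

$$\bar\phi_j-\bar\phi_i=g(s)\sum_lc_l\cos\frac{2\pi l}N\ge g(s)-O(1/N).$$

For large $N$ we have $\phi'\ge-\frac14$ on $[i-L,j]$, and $g(u)\ge u/2$ for $0\le u\le N/2+L$. On the integers of $[i-L,j]$, define $f=\phi+\frac14\mathbf 1_{\{x<i-h\}}$. For $x<i-h\le y$ in this interval,

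$$-g(y-x)\le-\tfrac14(y-x)-\tfrac14\le f_y-f_x\le g(y-x).$$

So $f$ is 1-Lipschitz for $g$, and Lemma 1 extends it to an $N$-periodic sequence with the same property. For $x<i-L$, we have $|f_x-\phi(x)-\frac14|\le2(i-x)$. Consequently, for large $N$,

$$\bar f_j-\bar f_i\ge g(s)-O(1/N)+\tfrac14(t_{h+s}-t_h)-\tfrac\gamma8>g(s).$$

Take one such $f$ for each pair of distinct residues, and use these sequences as the coordinates of $y_k\in\mathbb R^n$. With $w_k=\bar y_k$, we get $\|y_i-y_j\|_\infty<\|w_i-w_j\|_\infty$ for distinct residues. There are finitely many pairs, so $w_k\mapsto y_k$ has Lipschitz constant $q<1$. Extend it by Lemma 1. In the $p$-norm its Lipschitz constant is at most $qn^{1/p}$, which is less than $1$ for large $p$. ∎

**Theorem 1** Under (H1), $R_k\to0$ if and only if (H2) holds. More precisely:

(i) If some weight is negative, there is a nonexpansive mapping on $\ell_\infty$ with a fixed point and a run from rest for which $\|w_k\|\to\infty$ and $\inf_k\|w_k-Tw_k\|>0$.

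(ii) If (H2) holds, then $R_k$ has exact order $k^{-1/2}$, and every run has residual $O(k^{-1/2})$. If $X$ is reflexive with Opial's property, $\{w_k\}$ converges weakly to a fixed point.

(iii) If (H2) holds and two consecutive weights are positive, then

$$\lim_{k\to\infty}\sqrt k\,R_k=\kappa=\sqrt{\frac{8m^3}{\pi V}} .$$

**Proof** Part (i) is Lemma 8. The rates in (ii) and (iii) follow from Lemmas 9 and 10 and scaling.

For convergence, fix any fixed point $p$, and put $b_k=\|y_k-p\|$ and $E_k=\sum_{l\ge1}t_{l-1}b_{k-l}$. For $k\ge0$,

$$E_{k+1}-E_k=b_k-\bar b_k\le0 ,$$

so $E_k$ converges. The sequence $b_k$ is bounded and $b_k-b_{k-1}\to0$, which gives $E_k-mb_k\to0$. Hence $b_k$ and $\|w_k-p\|$ converge, and Lemma 4 applies.

It remains to treat nonnegative weights for which the gcd condition fails. There is then an integer $q\ge2$ such that $l\equiv1\pmod q$ whenever $c_l>0$. Let $T$ be multiplication by $\zeta=e^{2\pi \mathrm i/q}$ on $\mathbb C$, and start from rest at $1$. The sequence $z_k=\zeta^{-k}y_k$ satisfies $z_k=\bar z_k$ for $k\ge0$. Thus $\sum_lt_{l-1}z_{k-l}$ is constant, with value

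$$\mathbb E(\zeta+\zeta^2+\dots+\zeta^J)=\zeta .$$

So $z_k\not\to0$, and the residual $|1-\zeta||z_k|$ does not tend to zero. ∎

**Theorem 2** For Algorithm 1 under (H3), the following statements are equivalent.

(i) Condition (H4) holds.

(ii) $R_k\to0$.

(iii) For every nonexpansive mapping with a fixed point on every normed space, every run satisfies $\|w_k-Tw_k\|\to0$.

(iv) For every nonexpansive mapping with a fixed point on every $\ell_p^n$, $1<p<\infty$, every run $\{v_k\}$ converges.

When they hold, $\sqrt k\,R_k\to\kappa$, and $\{v_k\}$ converges weakly to a fixed point in every reflexive space with Opial's property.

**Proof** Under (H4), Lemma 5 shows that Theorem 1(ii) and (iii) apply. Each $v_k$ is an affine combination of the $y_{k-l}$ with fixed, exponentially decaying weights. Hence $v_k-y_k\to0$ by Lemma 9, and all the conclusions follow.

If (H4) fails, Lemma 5 leaves two cases. If $c=(1,0,\dots)$, then $T=-I$ on $\mathbb R$ gives $w_k=(-1)^kx$, and (ii)–(iv) fail. If some $t_k<0$, then some weight is negative, and Lemma 8 disproves (ii) and (iii). Take the periodic solution $\{v_k\}$ of the stable recursion in Step 2, with the input $\{y_k\}$ of Lemma 11. It is a nonconstant periodic run of Algorithm 1, which disproves (iv). ∎

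**Theorem 3** Consider Algorithm 1 under (H3).

(i) If (H4) holds and $\sigma\ge\theta$, then $\kappa^2\ge6\sqrt3/\pi$. This includes no inertia, a common inertial parameter $\sigma=\theta$, and the heavy-ball choice $\theta=0$.

(ii) For every $\theta\ge0$, the choice $\sigma=0$, $\xi=1/(\theta+2)$ satisfies (H4), and

$$\kappa^2=\frac{32}{\pi(2\theta+3)} .$$

**Proof** Put $\alpha=(1-\xi)\sigma+\xi\theta$. Differentiating (4) twice at $z=1$ gives

$$m=\frac{1-\alpha}\xi,\qquad \mathbb E(J-1)^2=(m-1)(2m-1)+\frac{2\big(\theta-(1+\theta)\alpha\big)}\xi . \tag{18}$$

(i) If $\sigma\ge\theta$, then $\alpha\ge\theta$, and the last term in (18) is nonpositive. With $u=1-1/m\in(0,1)$, inequality (3) yields

$$\kappa^2\ge\frac{4m^3}{\pi(m-1)(2m-1)}=\frac4{\pi u(1-u^2)}\ge\frac{6\sqrt3}\pi .$$

(ii) Here $\chi$ has the root $1-\xi>\theta/(1+\theta)$, and $c_1=\xi(1+\theta)=1-\xi\in[\frac12,1)$. By (18) and (3), $m=2$ and $V=2(2\theta+3)$. ∎

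## 3 Examples

The values in this section follow from the formulas above. No numerical experiment is used.

**Example 1** Take $\sigma=\theta=0$ and $\frac12\le\xi<1$. Theorem 2, (3) and (18) give

$$\lim_{k\to\infty}\sqrt k\,R_k=\frac2{\sqrt{\pi\,\xi(1-\xi)(2-\xi)}} .$$

For each such $\xi$, bound (1) therefore exceeds the true asymptotic worst case by exactly the factor $\sqrt{2-\xi}$. Table 1 compares this method with inertial choices.

**Table 1 Asymptotic worst-case constants**

| $\sigma$ | $\theta$ | $\xi$ | $\pi\kappa^2$ | $\kappa$ |
|---|---|---|---|---|
| $0$ | $0$ | $1/2$ | $32/3$ | $1.843$ |
| $\ge\theta$ | any | subject to (H4) | $\ge6\sqrt3$ | $\ge1.818$ |
| $0$ | $1$ | $3/10$ | $343/51$ | $1.463$ |
| $0$ | $1$ | $1/3$ | $32/5$ | $1.427$ |
| $0$ | $10$ | $1/12$ | $32/23$ | $0.665$ |

As $\varepsilon\to0$, the number of iterations needed to guarantee residual $\varepsilon$ is asymptotic to $\kappa^2/\varepsilon^2$. The family in Theorem 3(ii) thus divides the count of the first row by $(2\theta+3)/3$. This limit is taken with $\theta$ fixed.

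**Example 2** For $\sigma=\theta$ and $\xi<1$, the roots of $\chi$ are real exactly when

$$\xi\le\Big(\frac{1-\theta}{1+\theta}\Big)^2 .$$

In that case the larger root is at least $\sqrt{(1-\xi)\theta}\ge2\theta/(1+\theta)$, and $\xi(1+\theta)<1$. So this inequality is equivalent to (H4). For $\xi=\frac12$, the exact range in normed spaces is $\theta\le3-2\sqrt2$. The Hilbert space condition of Ref. [6] is $\theta<\frac13$.

For constant parameters, Assumption (E) of Ref. [1] reads

$$\sigma<\theta\le1,\qquad \xi<\frac{(1-\sigma)^2}{(1-\sigma)^2+2}.$$

The third row of Table 1 satisfies it and has a smaller constant than every convergent choice with $\sigma\ge\theta$. On the other hand, for each $\sigma\in(\frac12,1)$, Assumption (E) allows values $\xi>(1-\sigma)^2/(1+\sigma)^2$. For these values $\chi$ has no real root, and Algorithm 1 cycles for some strict contraction on a space $\ell_p^n$.

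**Example 3** Let $C\subseteq\mathbb R^n$ be a product of closed intervals. Let $A:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous, and suppose that almost everywhere

$$\sum_{j\ne i}|\partial_jA_i|\le\partial_iA_i\le1/\lambda\qquad(i=1,\dots,n).$$

Both $I-\lambda A$ and $P_C$ are then nonexpansive in the maximum norm. Suppose that the solution set $S$ is nonempty and that (H3) and (H4) hold. By Theorem 2, Algorithm 1 with $T=P_C(I-\lambda A)$ converges to a point of $S$, with residual $O(k^{-1/2})$.

Neither quasimonotonicity nor a solution of the dual problem is required. For instance, take $C=\mathbb R^6$, $\lambda=1$ and

$$Ax=(x_1,\ x_2-x_1,\ \dots,\ x_6-x_1).$$

Then $S=\{0\}$, while $\langle Az,z\rangle=-1$ at $z=(2,1,1,1,1,1)$. So the dual problem has no solution, and the pair $z,-z$ violates quasimonotonicity.

## 4 Conclusions

A stationary method satisfying (H1) has vanishing residual for all nonexpansive mappings with fixed points, on all normed spaces, exactly when it is an aperiodic average of past values of the mapping. Its worst-case residual then has order $k^{-1/2}$, with constant $\sqrt{8m^3/(\pi V)}$ when two consecutive weights are positive.

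For the double inertial relaxed iteration under (H3), the criterion is (H4). Every convergent choice with $\sigma\ge\theta$ has a constant above $1.81$, while choices with $\sigma<\theta$ make it arbitrarily small once $\theta>1$ is allowed. The exact convergence region in a fixed space, such as a given $\ell_p$, is not determined here.

## References

[1] Wei X, Liu H, Wang M. Double inertial relaxed projection algorithm for solving quasimonotone uniformly continuous variational inequality problems. Journal of Harbin Institute of Technology (New Series). DOI:10.11916/j.issn.1005-9113.25057.

[2] Baillon J B, Bruck R E. The rate of asymptotic regularity is $O(1/\sqrt n)$. In: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. New York: Dekker, 1996: 51–81.

[3] Cominetti R, Soto J A, Vaisman J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel Journal of Mathematics, 2014, 199: 757–772.

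[4] Bravo M, Cominetti R. Sharp convergence rates for averaged nonexpansive maps. Israel Journal of Mathematics, 2018, 227: 163–188.

[5] Bravo M, Champion T, Cominetti R. Universal bounds for fixed point iterations via optimal transport metrics. Applied Set-Valued Analysis and Optimization, 2022, 4: 293–310.

[6] Alvarez F, Attouch H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Analysis, 2001, 9: 3–11.

[7] Dong Q L, Cho Y J, Rassias T M. General inertial Mann algorithms and their convergence analysis for nonexpansive mappings. In: Applications of Nonlinear Analysis. Cham: Springer, 2018: 175–191.

[8] Yao Y, Iyiola O S, Shehu Y. Subgradient extragradient method with double inertial steps for variational inequalities. Journal of Scientific Computing, 2022, 90: 71.

[9] Cortild D, Peypouquet J. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. Journal of Optimization Theory and Applications, 2025, 204: 35.

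[10] Combettes P L, Glaudin L E. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM Journal on Optimization, 2017, 27: 2356–2380.

[11] Peng J W, Luo J J, Adamu A. A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370, 2026.

[12] Cholamjiak P, Shehu Y. Inertial forward-backward splitting method in Banach spaces with application to compressed sensing. Applications of Mathematics, 2019, 64: 409–435.

[13] Sabach S, Shtern S. A first order method for solving convex bilevel optimization problems. SIAM Journal on Optimization, 2017, 27: 640–660.

[14] Lindvall T. Lectures on the Coupling Method. New York: Wiley, 1992.

[15] Hundsdorfer W, Mozartova A, Spijker M N. Stepsize restrictions for boundedness and monotonicity of multistep methods. Journal of Scientific Computing, 2012, 50: 265–286.

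[16] Goujaud B, Taylor A, Dieuleveut A. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[17] McShane E J. Extension of range of functions. Bulletin of the American Mathematical Society, 1934, 40: 837–842.

[18] Villani C. Optimal Transport: Old and New. Berlin: Springer, 2009.

[19] Spitzer F. Principles of Random Walk. 2nd ed. New York: Springer, 1976.

[20] Erdős P, Kac M. On certain limit theorems of the theory of probability. Bulletin of the American Mathematical Society, 1946, 52: 292–302.

[21] Opial Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bulletin of the American Mathematical Society, 1967, 73: 591–597.
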